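# A LOCAL FORM OF ZADOR'S THEOREM FOR OPTIMAL K-MEANS CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zador's theorem and its associated point density describe a globally optimal k-means partition on sets of fixed size. It is shown that, in every dimension, the same description holds on shrinking balls whose radius is any growing multiple of the cell size. For a distribution with a moment of order greater than two, this is true at almost every point of positive density, both for the population and for samples of size N with k = o(N). For a continuous positive density on a convex body it is true uniformly, with a rate, provided in the sample case that each ball holds many more than log N observations. Under the same conditions, a different local law is found when k/N tends to a limit in (0,1). For these densities and with sufficient pooling of neighbouring clusters, Wong's sum of squares density estimate is uniformly consistent when k = o(N), and hybrid clustering on cluster sizes is set-consistent whenever k → ∞ and lim sup k/N < 1.

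KEY WORDS: K-means clustering; Optimal quantization; Zador's theorem; Equal distortion principle; Density estimation; High density clusters.

## 1. INTRODUCTION

Let $x_1,\dots,x_N$ be a random sample from a distribution $P$ on $\mathbb R^p$, with empirical distribution $P_N$. Let $f$ be the density of the absolutely continuous part of $P$. Write $d_E(x)$ for the distance from $x$ to a set $E$. For a finite measure $\nu$, let $V_k(\nu)$ be the least value of $\int d_E^2\,d\nu$ over sets of at most $k$ points. Throughout, $\mathcal C$ is any minimizing set of centres for $\nu=P$ or $\nu=P_N$, and $c(x)$ is a centre nearest to $x$. For a set $B$, of volume $|B|$, put

$$K(B)=\#(\mathcal C\cap B),\qquad \Sigma(B)=\int_B (x-c(x))(x-c(x))^{T}d\nu,\qquad W(B)=\operatorname{tr}\Sigma(B).$$

Let $z$ be the infimum over $m$ of $m^{2/p}V_m$ for the uniform distribution on the unit cube, and put

$$\theta=\frac{p}{p+2},\qquad I=\int f^\theta,\qquad \lambda=f^\theta/I,\qquad D=zI^{1+2/p}.$$

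Zador's theorem states that $z>0$, and that if $P$ has a moment of order greater than two, then $I<\infty$ and

$$k^{2/p}V_k(P)\to D \tag{1.1}$$

(Zador 1982; Bucklew and Wise 1982; Graf and Luschgy 2000, Theorem 6.2). When $P$ is absolutely continuous, the distribution of the centres converges weakly to the density $\lambda$ (Bucklew 1984; Graf and Luschgy 2000, Theorem 7.5). These results concern sets that hold a fixed fraction of all the cells.

Applications often assume the same formulas for a few cells at a time. Gersho (1979) conjectured that the cells have asymptotically one shape and contribute equally to the distortion. Wong (1980) assumed regular cells in order to read the density from the sizes and sums of squares of neighbouring clusters. He then applied single linkage to estimate the high density clusters of Hartigan (1975), the components of the sets $\{f\ge c\}$. He proved consistency for $p=1$ and $k=o([N/\log N]^{1/3})$, and left the multivariate case open. Consistent estimates of the cluster tree are now available by other methods (Chaudhuri et al. 2014), but they do not tell us what k-means does in a small region.

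On the line, individual cells are well understood (Wong 1984; Delattre, Fort and Pagès 2004). In the plane most cells are nearly regular hexagons (Gruber 2001), but this says nothing about a prescribed location. In general dimension, the separation of the centres and the mass and distortion of each cell are known up to constant factors, under regularity conditions (Gruber 2004; Graf, Luschgy and Pagès 2012). For samples, the total distortion was studied by Graf and Luschgy (2002).

Here the exact constants are obtained at every scale larger than that of one cell, with no assumption on the shapes of the cells. The method is to compare two small regions by exchanging centres between them. Such cutting and pasting has given equidistribution for other energies (Alberti, Choksi and Otto 2009; Petrache and Rota Nodari 2018). Shielding a region by extra centres is a device from the classical proofs of (1.1). The linear deformation used for $\Sigma$ is the one applied to lattices by Zamir and Feder (1996). For $k$ proportional to $N$ we use subadditivity, as Hochbaum and Steele (1982) did for the total cost of k-medians; see also Yukich (1998).

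A pooled version of Wong's algorithm is described in Section 2, and the comparison of two regions is made in Section 3. The local law is proved in Section 4, first at almost every point under a moment condition, and then uniformly under the following assumption.

**(A)** $P$ is supported on a compact convex set $\Omega$, and has a density $f$ that is continuous and positive on $\Omega$, with modulus of continuity $\omega$.

Under (A), Section 5 treats $k$ proportional to $N$, and Section 6 gives the consequences for clustering. The limits of the results are stated in Section 7.

## 2. THE POOLED HYBRID ALGORITHM

### 2.1 The k-means step

Take an optimal partition of the sample into $k$ clusters, and an integer $M$. Let $r_x$ be the radius of the smallest closed ball about $x$ that contains at least $M$ centres. The clusters with centres in this ball form the *pool* of $x$. Let $M_x$ be their number, $n_x$ their total size, and $S_x$ the total of their within cluster sums of squares. Define

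$$f_N(x)=\frac{z^{p/2}\,n_x^{1+p/2}}{N\,M_x\,S_x^{p/2}}. \tag{2.1}$$

For a pool of one cluster, this is Wong's single cell statistic with a specified constant. The value of $z$ is not needed for clustering.

### 2.2 The single linkage step

Give each centre $x$ a score, either $f_N(x)$ or the mean cluster size $n_x/M_x$. Link two clusters if either belongs to the pool of the other's centre. The distance between linked clusters is the reciprocal of the smaller score, and all other distances are infinite. Single linkage then gives a tree $T_N$, whose members are the sets of observations in the components of the link graph above each threshold of the score.

The tree is *set-consistent* if, for any two disjoint high density clusters, the probability tends to one that their observations lie in two disjoint members of $T_N$.

## 3. COMPARISON OF TWO SMALL REGIONS

An *$(a,\ell)$-set* is a convex Borel set of diameter at most $\ell$ and volume at least $a\ell^p$. A ball of radius $r\le\ell$ about any of its points meets it in volume at least $ar^p$, as is seen by shrinking the set towards that point. Write $\partial_sU$ for the closed $s$-neighbourhood of the boundary of $U$. The positive constants $c,C$ may change from line to line.

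### 3.1 A region of constant density

For bounded $U$, let $\Gamma(U)=\mathbb Z^p\cap\partial_{2\sqrt p}U$. If $U$ is convex with diameter at most $R$, where $R\ge1$, then $\#\Gamma(U)$ and $|\partial_{3\sqrt p}U|$ are at most $CR^{p-1}$.

**Lemma 1:** If exactly one of the points $x,y$ lies in $U$, then

$$d_{\Gamma(U)}(x)^2\le |x-y|^2+p\,\mathbf 1\{x\in\partial_{\sqrt p}U\}.$$

Hence, for any discrete closed set $E$, the set $E_U=(E\cap U)\cup\Gamma(U)$ satisfies

$$d_{E_U}^2\le d_E^2+p\,\mathbf 1_{\partial_{\sqrt p}U}\quad\text{on }U. \tag{3.1}$$

**Proof:** If $x\in\partial_{\sqrt p}U$, use the lattice point nearest to $x$. Otherwise take a point where the segment $xy$ meets the boundary, and move from it a distance $\sqrt p$ towards $x$. The lattice point nearest to the resulting point belongs to $\Gamma(U)$, and is closer to $x$ than $y$ is. ∎

The next lemma gives (1.1) with an error of surface order, for a prescribed number of centres.

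**Lemma 2:** There are constants $R_0,T,C$, depending on $a$ and $p$, with the following property. Let $B$ be an $(a,R)$-set with $R\ge R_0$, let $m$ be an integer with $a\le m/|B|\le1/a$, and put $Z=z|B|^{1+2/p}m^{-2/p}$. Then:

(i) every set $E$ of at most $m$ points has $\int_B\min(d_E,T)^2dx\ge Z-CR^{p-1}$;

(ii) some set $E$ of at most $m$ points has $d_E\le T$ on $B$ and $\int_Bd_E^2\,dx\le Z+CR^{p-1}$.

**Proof:** After a dilation by a bounded factor, assume that $|B|=m$. Take $B$ closed, with the origin in its interior. Put $\mu=2z/p$ and $\Phi=z+\mu$, so that $\Phi=\min_{s>0}(zs^{-2/p}+\mu s)$. Define the subadditive set function

$$F(U)=\inf_E\Big\{\int_Ud_E^2\,dx+\mu\,\#E\Big\}.$$

Suppose that the boundary of a bounded Borel set $U$ is covered by the boundaries of boundedly many convex sets, all lying in one ball of radius $CR$. We claim that

$$\big|F(U)-\Phi|U|\big|\le CR^{p-1}. \tag{3.2}$$

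By the definition of $z$, for each $\eta>0$ there is a periodic set with one point per unit volume and mean squared distance at most $z+\eta$. Let $E$ be a uniformly random translate of it, and use $E_U$ as a competitor. Taking expectations in (3.1) and letting $\eta\to0$ gives the upper bound in (3.2).

For a cube $Q$, the definition of $z$ gives $F(Q)\ge\Phi|Q|$. Choose $Q\supset U$ of side $CR$. The lower bound follows from $F(U)\ge F(Q)-F(Q\setminus U)$ and the upper bound for $Q\setminus U$.

(i) If $d_E(y)>T$ for some $y\in B$, adding $y$ to $E$ lowers $\int_B\min(d_E,T)^2$ by at least $\tfrac12T^2a(T/4)^p$. Choose $T$ so that this exceeds $\mu$, and take $R_0\ge T$. After finitely many additions the distance is at most $T$ throughout $B$. Therefore the original set satisfies

$$\int_B\min(d_E,T)^2dx+\mu m\ge F(B)\ge\Phi m-CR^{p-1},$$

which is (i).

(ii) Let $b$ be a large constant, and let $E\subset bB$ attain $F(bB)$. The insertion argument shows that $d_E\le T$ on $bB$. If $\#E\le m$, then half the volume of $bB$ is at distance at least $cb$ from $E$. This contradicts (3.2) when $b$, and then $R_0$, are large. So $\#E>m$.

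Let $\gamma\le CR^{p-1}$ be an integer bound for $\#\Gamma(sB)$, $s\le b$. By increasing $s$ continuously, we find $s\le b$ and a set $U$, between $sB$ and its interior, that contains exactly $m-\gamma$ points of $E$. For $U'=bB\setminus U$, (3.1) and (3.2) give

$$\int_{U'}d_E^2\,dx+\mu\,\#(E\cap U')\ge\Phi|U'|-CR^{p-1}.$$

Subtracting this from $F(bB)\le\Phi|bB|+CR^{p-1}$ leaves

$$\int_Ud_E^2\,dx\le(\Phi s^p-\mu)m+CR^{p-1}.$$

The left side is nonnegative, so $s\ge c$. The set $s^{-1}E_U$ has at most $m$ points, and its cost on $B$ is at most

$$(\Phi s^{-2}-\mu s^{-p-2})\,m+CR^{p-1}.$$

Since $2\Phi=(p+2)\mu$, the coefficient of $m$ is greatest at $s=1$, where it equals $z$. The distance to this set is bounded on $B$. Enlarging $T$, which preserves (i), completes the proof. ∎

### 3.2 The exchange of centres

Put $h=k^{-1/p}$. Say that $\nu$ is *$\varepsilon$-flat at level $\rho$* on an $(a,\ell)$-set $B$ if

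$$h\le\varepsilon\ell,\qquad \nu(\partial_{2\sqrt p\,h}B)\le\varepsilon\ell^p,\qquad \Big|\int_Bg\,d\nu-\rho\int_Bg\,dx\Big|\le\varepsilon\ell^p,$$

the last for all $g$ with $|g|\le1$ and Lipschitz constant at most $1/h$. The normalized count and distortion of such a set are

$$t(B)=\frac{K(B)}{k\rho^\theta|B|},\qquad w(B)=\frac{W(B)}{zh^2\rho^\theta|B|}.$$

**Lemma 3:** Let $B_1,B_2$ be disjoint $(a,\ell)$-sets on which $\nu$ is $\varepsilon$-flat at levels $\rho_1,\rho_2\in[a,1/a]$. Write $t_i=t(B_i)$ and $w_i=w(B_i)$. For sufficiently small $\varepsilon$:

(i) for $s$ in a fixed compact subset of $(0,\infty)$, $t_i\le s$ implies $w_i\ge s^{-2/p}-C\varepsilon$;

(ii) if $\max(t_1,t_2)\ge a$ and $\min(t_1,t_2)\le1/a$, then

$$|t_1-t_2|\le C\sqrt\varepsilon,\qquad |w_i-t_i^{-2/p}|\le C\varepsilon,\qquad \Big\|\frac{\Sigma(B_i)}{W(B_i)}-\frac{\mathrm{Id}}p\Big\|\le C\sqrt\varepsilon.$$

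The constants and the bound on $\varepsilon$ depend only on $a$, $p$ and, in (i), the range of $s$.

**Proof:** Measure length in units of $h$ and mass in units of $h^p$. Put $R=\ell/h\ge1/\varepsilon$, and let $\gamma\le CR^{p-1}$ be an integer bound for $\#\Gamma(B_i)$. If $m_i=s\rho_i^\theta|B_i|+O(R^{p-1})$, then, since $1-2\theta/p=\theta$,

$$\rho_i\,z|B_i|^{1+2/p}m_i^{-2/p}=z\rho_i^\theta|B_i|\,\big(s^{-2/p}+O(\varepsilon)\big). \tag{3.3}$$

(i) The set $E=\mathcal C_{B_i}$ has at most $\lfloor s\rho_i^\theta|B_i|\rfloor+\gamma$ points. By (3.1) and flatness,

$$W(B_i)\ge\int_{B_i}\min(d_E,T)^2d\nu-C\varepsilon R^p\ge\rho_i\int_{B_i}\min(d_E,T)^2dx-C\varepsilon R^p.$$

Now apply Lemma 2(i) and (3.3). Optimality of $\mathcal C$ has not been used.

(ii) Let $\beta_1+\beta_2=1$, with $\beta_i$ proportional to $\rho_i^\theta|B_i|$, so that $\beta_i\ge c$. Put $\bar t=\sum\beta_it_i$ and $\bar w=\sum\beta_iw_i$.

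Suppose that $\bar t\ge s$. Remove all the centres in $B_1\cup B_2$. For each $i$, insert $\Gamma(B_i)$ and the set given by Lemma 2(ii) with $m_i=\lfloor s\rho_i^\theta|B_i|\rfloor-\gamma$. The number of centres does not increase. By Lemma 1, the cost outside $B_1\cup B_2$ rises by at most $C\varepsilon R^p$. The new cost inside is bounded by flatness and (3.3). Optimality therefore gives, for $s$ in any fixed compact subset of $(0,\infty)$,

$$\bar t\ge s\quad\text{implies}\quad\bar w\le s^{-2/p}+C\varepsilon. \tag{3.4}$$

Since $\max t_i\ge a$, (3.4) bounds both $w_i$ above. Part (i), with a small fixed $s$, then bounds both $t_i$ below. Since $\min t_i\le1/a$, part (i) bounds $\bar w$ below. Then (3.4), with a large fixed $s$, bounds both $t_i$ above.

We may thus take $s=t_i$ in (i) and $s=\bar t$ in (3.4). The latter can be written as

$$\sum_i\beta_i\big(w_i-t_i^{-2/p}\big)+\Big[\sum_i\beta_it_i^{-2/p}-\bar t^{\,-2/p}\Big]\le C\varepsilon.$$

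Each term of the first sum is at least $-C\varepsilon$. By strong convexity, the bracket is at least $c(t_1-t_2)^2$. The first two assertions follow.

For the third, let $p\ge2$, and let $L$ be symmetric with determinant one and eigenvalues in $[\frac12,2]$. The proof of (i) applies to the images of $B_i$, $\mathcal C$ and $\nu$ under $L$, because $L^{-1}\partial_{\sqrt p}(LB_i)\subset\partial_{2\sqrt p}B_i$. Volume, level and count are unchanged. With the second assertion, this gives

$$\operatorname{tr}\big(L^2\Sigma(B_i)\big)=\int_{B_i}|Lx-Lc(x)|^2d\nu\ge(1-C\varepsilon)W(B_i).$$

Let $\sigma_1$ and $\sigma_p$ be the largest and smallest eigenvalues of $\Sigma(B_i)$. Give $L^2$ the eigenvalues $e^{-\sqrt\varepsilon}$ and $e^{\sqrt\varepsilon}$ in the corresponding directions, and one in the others. Then $\sqrt\varepsilon\,(\sigma_1-\sigma_p)\le C\varepsilon W(B_i)$. ∎

## 4. THE LOCAL LAW FOR POPULATIONS AND FOR k = o(N)

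Flatness of the sample can be checked on a grid. Take half-open cubes $q$ of side $\delta h$, where $0<\delta\le1$. Let $Y(B)$ be the sum of $|P_N(q)-P(q)|$ over the cubes within distance $2\sqrt p\,h$ of $B$.

**Lemma 4:** Let $B$ be an $(a,\ell)$-set, $\rho\le1/a$ and $h/\ell\le\eta\le1$. Suppose that the total variation of $P-\rho\,dx$ on $B$, and the mass $P(\partial_{3\sqrt p\,h}B)$, are at most $\eta\ell^p$. Then, at level $\rho$ on $B$, $P$ is $\eta$-flat and $P_N$ is $C(\eta+\delta+Y(B)/\ell^p)$-flat.

**Proof:** The first statement is immediate. For the second, replace $g$ on each cube inside $B$ by its value at the centre of the cube. This changes $g$ by at most $\sqrt p\,\delta$. These cubes therefore contribute at most $C(\delta\ell^p+Y(B))$ to $|\int_Bg\,d(P_N-P)|$. The other cubes meeting $B$, and those meeting $\partial_{2\sqrt p\,h}B$, lie in $\partial_{3\sqrt p\,h}B$. Their total mass under either measure is at most $\eta\ell^p+Y(B)$. ∎

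### 4.1 General distributions

**Theorem 1:** Suppose that $P$ has a moment of order greater than two. For Lebesgue almost every $x$ with $f(x)>0$, the following holds. Let $B$ be the ball of radius $r$ about $x$, where $r\to0$ and $kr^p\to\infty$. Then, for $\nu=P$,

$$\frac{K(B)}{k|B|}\to\lambda(x),\qquad \frac{k^{2/p}W(B)}{|B|}\to D\lambda(x),\qquad\frac{\Sigma(B)}{W(B)}\to\frac{\mathrm{Id}}p.$$

For $\nu=P_N$ the same limits hold in probability, provided that $k/N\to0$.

**Proof:** Let $e(y,r)$ be $r^{-p}$ times the total variation of $P-f(y)\,dx$ on the ball of radius $r$ about $y$. By Lebesgue's differentiation theorem, $e(y,r)\to0$ as $r\to0$ for almost every $y$. Let $x$ be such a point with $f(x)>0$. Give $B$ the level $f(x)$, and put $\ell=2r$.

Fix a small $\eta>0$. By the theorems of Egorov and Lusin, there is a compact set $G$ with $\int_Gf^\theta>I-\eta$, on which $f$ is continuous and positive and $e(y,r)\to0$ uniformly. From a grid of cubes of diameter $\ell$, take those that meet $G$ and miss $B$. Give each such cube $Q$ the level $\rho_Q=f(y_Q)$, for some $y_Q\in Q\cap G$.

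In the sample case put $\delta=(k/N)^{1/(p+2)}$. The sum $Y(Q)$ has at most $Ck\ell^p\delta^{-p}$ terms, and its cubes have total mass at most $C\ell^p$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,Y(Q)\le C\ell^p\big(k\delta^{-p}/N\big)^{1/2}=C\delta\ell^p,$$

and likewise for $B$. By Lemma 4, there is a sequence $\varepsilon\to0$ such that $\nu$ is $\varepsilon$-flat on each of these sets with probability tending uniformly to one. Call a cube *good* if $\nu$ is $\varepsilon$-flat on it. By Markov's inequality, with probability tending to one, $\nu$ is $\varepsilon$-flat on $B$ and

$$\sum_{Q\text{ good}}\rho_Q^\theta|Q|\ge I-2\eta.$$

In the population case this holds for all large $k$.

Work on this event, and fix $s>\eta$. If $t(B)\ge s$, Lemma 3(ii) shows that eventually every good cube has $t(Q)\ge s-\eta$. There are only $k$ centres, so

$$t(B)\ge s\quad\text{implies}\quad(s-\eta)(I-2\eta)\le1. \tag{4.1}$$

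If $t(B)\le s$, then in the same way every good cube has $t(Q)\le s+\eta$. By Lemma 3(i),

$$t(B)\le s\quad\text{implies}\quad k^{2/p}V_k(\nu)\ge z(I-2\eta)(s+\eta)^{-2/p}-o(1). \tag{4.2}$$

Since $\eta$ is arbitrary, (4.1) gives $t(B)\le1/I+o_p(1)$. Then (4.2) gives $k^{2/p}V_k(\nu)\ge D-o_p(1)$. Using the population centres as a competitor shows that $\mathbb E\,V_k(\nu)\le V_k(P)$. Together with (1.1) and nonnegativity, this forces $k^{2/p}V_k(\nu)\to D$ in probability.

Now (4.2) excludes $t(B)\le s$ for every $s<1/I$. Thus $t(B)\to1/I$, which is the first limit. The other two follow from Lemma 3(ii), applied to $B$ and any good cube. ∎

### 4.2 A uniform bound

**Theorem 2:** Assume (A), and fix $a>0$. Put

$$\varepsilon=(k\ell^p)^{-1/p}+\omega(\ell)+\delta,$$

where $\delta=0$ if $\nu=P$, and $\delta=\big(k/N+\log N/(N\ell^p)\big)^{1/(p+2)}$ if $\nu=P_N$. If $\ell$ and $\varepsilon$ are sufficiently small, then for all $(a,\ell)$-sets $B\subset\Omega$ and all $x\in B$,

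$$\nu(B)=f(x)|B|\,(1+O(\varepsilon)),\qquad K(B)=k\lambda(x)|B|\,(1+O(\sqrt\varepsilon)), \tag{4.3}$$

$$W(B)=zf(x)|B|^{1+2/p}K(B)^{-2/p}\,(1+O(\varepsilon)), \tag{4.4}$$

$$\frac{W(B)}{K(B)}=Dk^{-1-2/p}(1+O(\sqrt\varepsilon)),\qquad\frac{\Sigma(B)}{W(B)}=\frac{\mathrm{Id}}p+O(\sqrt\varepsilon). \tag{4.5}$$

In the sample case these hold simultaneously with probability at least $1-N^{-2}$. The constants depend only on $a,p,\Omega$ and $f$.

**Proof:** Choose a maximal $\ell/2$-separated subset of $\Omega$. Partition $\Omega$ into its Voronoi cells, breaking ties by index, and call these cells *blocks*. After decreasing $a$, they are $(a,\ell)$-sets. For small $\ell$, every $(a,\ell)$-set misses some block.

The hypotheses of Lemma 4 hold with $\rho=f(x)$ and $\eta=C(h/\ell+\omega(\ell))$. In the sample case, $Y(B)$ is at most the sum of $|P_N(q)-P(q)|$ over the cubes within $3\ell$ of some point of the separated set. There are $J\le Ck\ell^p\delta^{-p}$ such cubes, of total mass at most $C\ell^p$. Apply Bernstein's inequality to each choice of signs in this sum. For $b\ge1$, the sum exceeds $b\delta\ell^p$ with probability at most

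$$2^J\exp(-cb\,\delta^2N\ell^p).$$

Here $\delta^2N\ell^p=\delta^{-p}(k\ell^p+\log N)\ge c(J+\log N)$, and the separated set has at most $CN$ points. Taking $b$ large, we find that with probability at least $1-N^{-2}$, $\nu$ is $C\varepsilon$-flat on every $(a,\ell)$-set in $\Omega$. The choice $g=1$ gives the first part of (4.3).

All $k$ centres lie in $\Omega$, since they are the means of their clusters. So the average of $t$ over the blocks, with weights $\rho^\theta|B|$, is $1/I+O(\omega(\ell))$. Lemma 3(ii) therefore applies to the two blocks with the largest and smallest values of $t$. It follows that every block has $t=1/I+O(\sqrt\varepsilon)$.

Finally, apply Lemma 3(ii) to $B$ and a block disjoint from it. This gives the count in (4.3), the relation (4.4) and the statement about $\Sigma$. The first part of (4.5) follows from (4.3) and (4.4), because $\theta(1+2/p)=1$. ∎

The first part of (4.5) is Gersho's equal distortion principle, averaged over the cells of $B$. For a uniform population and a set holding about $M$ cells, the relative error is $O(M^{-1/(2p)})$, whatever the value of $k$ and wherever the set lies. The relation (4.4), on which Wong's statistic rests, has the smaller error $O(M^{-1/p})$.

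## 5. THE LOCAL LAW FOR k PROPORTIONAL TO N

When the mean cluster size is bounded, the centres adapt to the gaps in the sample, and Zador's formula must be replaced. For a finite set $X$ and a price $\mu\ge0$, put

$$F_\mu(X)=\min_E\Big\{\sum_{x\in X}d_E(x)^2+\mu\,\#E\Big\}.$$

This is subadditive in $X$, and concave and nondecreasing in $\mu$. Adding a point to $X$ increases it by between $0$ and $\mu$. For a Poisson process $\Pi$ of unit intensity, define

$$\varphi(\mu)=\lim_{L\to\infty}L^{-p}\,\mathbb E\,F_\mu(\Pi\cap[0,L]^p),\qquad v(t)=\sup_{\mu\ge0}\{\varphi(\mu)-\mu t\}.$$

The limit exists by subadditivity. It is uniform for bounded $\mu$, since the functions involved are 1-Lipschitz in $\mu$.

**Lemma 5:** The function $\varphi$ is strictly concave. The function $v$ is convex and continuously differentiable on $(0,\infty)$. Both $v$ and $\psi=-v'$ are positive on $(0,1)$, vanish on $[1,\infty)$, and tend to infinity at zero. Also $v(t)<zt^{-2/p}$ for every $t>0$.

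**Proof:** In a minimizer for $F_\mu$, every point is within $\sqrt\mu$ of a centre. Parts of $X$ more than $2\sqrt\mu$ apart therefore contribute additively.

Fix $0<\mu_1<\mu_2$. A pair at distance $d$, with no other point within $2\sqrt{\mu_2}$ of it, contributes $\mu+\min(\mu,d^2/2)$ for $\mu\le\mu_2$. Such pairs with $d^2/2$ in the middle third of $[\mu_1,\mu_2]$ occur with positive intensity. At the midpoint of this interval, the contribution of each exceeds its chord by at least $(\mu_2-\mu_1)/6$. The contribution of the other points is concave. So $\varphi$ is affine on no interval, and is strictly concave.

Isolated points show that $\varphi(\mu)/\mu\to1$ as $\mu\to0$. For $L\ge1$,

$$c\min(L^2,\mu L^{-p})\le\varphi(\mu)\le pL^2+\mu L^{-p}.$$

The upper bound uses a grid of mesh $L$. The lower bound holds because a fixed fraction of the unit cubes are occupied, and each centre is within $L$ of at most $CL^p$ of them. Hence $\varphi(\mu)\to\infty$ and $\varphi(\mu)/\mu\to0$ as $\mu\to\infty$.

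The supremum defining $v(t)$ is thus attained at a unique price, which is zero exactly when $t\ge1$. By convex duality, $v$ is continuously differentiable and this price is $\psi(t)$. This proves all but the last assertion.

For that, partition $[0,L]^p$ optimally for Lebesgue measure into $\lceil tL^p\rceil$ cells. The expected cost of these centres for $\Pi$ is $(zt^{-2/p}+o(1))L^p$. A cell $V$ has expected cost at least $c|V|^{1+2/p}$. So, for a large constant $b$, the cells with volume in $[1/b,b]$ cover at least half the cube. Whenever a cell contains exactly one point of $\Pi$, move its centre to that point. The expected saving is at least $ce^{-|V|}|V|^{1+2/p}$ per cell, and at least $c_tL^p$ in all, with $c_t>0$. Thus $\varphi(\mu)\le zt^{-2/p}-c_t+\mu t$ for every $\mu$. ∎

In the next lemma, the sample and the sets are dilated by $N^{1/p}$. The dilated sample is called $X$, and $V_m(X\cap B)$ refers to counting measure.

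**Lemma 6:** Assume (A), $\ell\to0$ and $N\ell^p/\log N\to\infty$. Fix $a>0$ and put $R=N^{1/p}\ell$. Let $B$ be the dilate of an $(a,\ell)$-set in $\Omega$, let $\rho$ be a value of $f$ on that set, and let $m\ge a|B|$. Uniformly in these choices,

$$\#(X\cap B)=\rho|B|+o_p(R^p),\qquad\#(X\cap\partial_{\sqrt p}B)=o_p(R^p),$$

$$V_m(X\cap B)=\rho^{1-2/p}|B|\;v\Big(\frac m{\rho|B|}\Big)+o_p(R^p).$$

**Proof:** Fix a small $\eta>0$ and take a grid of cubes $Q$ of side $\eta R$. Only $O(N)$ of them meet the dilated support, and $R^p/\log N\to\infty$. By binomial tail bounds, all their counts are within $o_p(R^p)$ of their means. The cubes meeting $\partial_{\sqrt p}B$ have total volume at most $C\eta R^p$. As $\eta$ is arbitrary, the first two assertions follow. They also apply to the grid cubes inside $B$, since $a$ is arbitrary.

Let $Q\subset B$. Given their number, the points of $X\cap Q$ are independent, with a law within total variation $O(\omega(\ell))$ of the uniform law. They can be coupled with a Poisson process of intensity $\rho$ on $Q$ so that the expected number of unmatched points is $o_p(R^p)$. Each unmatched point changes $F_\mu$ by at most $\mu$. By the bounded differences inequality, a deviation of $F_\mu$ from its conditional mean by a fixed multiple of $R^p$ has probability at most $2e^{-cR^p}$. Scaling and a union bound now give

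$$F_\mu(X\cap Q)=\rho^{1-2/p}\varphi(\mu\rho^{2/p})|Q|+o_p(R^p), \tag{5.1}$$

uniformly in $Q$. By monotonicity, this is also uniform for bounded $\mu$.

Put $G(\mu)=\sum_{Q\subset B}F_\mu(X\cap Q)$. Applying (3.1) to each of these boundedly many cubes gives

$$G(\mu)\le V_m(X\cap B)+\mu m+o_p(R^p).$$

Use (5.1), optimize over $\mu$ in a bounded interval, and let $\eta\to0$. This gives the lower bound on $V_m$.

For the upper bound, give a centre to each of the at most $C\eta R^p$ points of $X\cap B$ outside these cubes. Let $m'$ centres remain, and choose $\mu\ge0$ to maximize the concave function $G(\mu)-\mu m'$. This function is zero at the origin. By (5.1) it is negative at a large fixed price, so the maximizer is bounded independently of $\eta$.

If $\mu=0$, there are enough centres for all the points. If $\mu>0$, then $m'$ lies between the smallest and largest total numbers of centres used by minimizers in the cubes at price $\mu$. Change the cubes one at a time from a smallest to a largest minimizer. Each change adds at most $C\eta^pR^p$ centres, so at some stage the total lies in $[m'-C\eta^pR^p,\,m']$. The cost at that stage is at most $G(\mu)-\mu m'+C\eta^pR^p$. Apply (5.1) and the definition of $v$, and let $\eta\to0$. ∎

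Write $\varphi'$ for the right derivative, and put

$$H(\mu)=\int_\Omega f\,\varphi'(\mu f^{2/p})\,dx.$$

This function decreases strictly from one to zero.

**Theorem 3:** Assume (A), and let $\nu=P_N$ with $k/N\to\alpha\in(0,1)$. Put $\mu^*=\inf\{\mu:H(\mu)<\alpha\}$. Fix $a>0$, and let $\ell\to0$ with $N\ell^p/\log N\to\infty$. For an $(a,\ell)$-set $B\subset\Omega$ and $x\in B$, write $\tau=K(B)/(Nf(x)|B|)$. Then, uniformly in $B$ and $x$,

$$\psi(\tau)=\mu^*f(x)^{2/p}+o_p(1),\qquad\frac{N^{2/p}W(B)}{|B|}=f(x)^{1-2/p}v(\tau)+o_p(1). \tag{5.2}$$

**Proof:** By passing to subsequences, assume that the errors in Lemma 6 are $o(R^p)$ almost surely for each $a=1/j$. Fix such a realization. Call $f(x)^{-2/p}\psi(\tau)\in[0,\infty]$ the *price* of $B$.

Take two sequences of disjoint sets $B_1,B_2$. Pass to a subsequence along which the values of $f$ tend to $\rho_i$, the ratios $|B_i|/\ell^p$ to $b_i$, the values of $\tau$ to $\tau_i\in[0,\infty]$, and the ratios $N^{2/p}W(B_i)/\ell^p$ to $w_i\in[0,\infty]$. Repeat the two constructions in the proof of Lemma 3, with Lemma 6 in place of Lemma 2 and flatness. The shields have $o(R^p)$ points and cost $o(R^p)$ in the dilated picture. We obtain

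$$w_i\ge b_i\rho_i^{1-2/p}v(\tau_i),\qquad w_1+w_2\le\sum_ib_i\rho_i^{1-2/p}v(u_i), \tag{5.3}$$

the second for all $u_1,u_2\in(0,\infty)$ with $\sum b_i\rho_iu_i\le\sum b_i\rho_i\tau_i$.

If both $\tau_i$ vanish, both limiting prices are infinite. Otherwise (5.3) shows that the $w_i$ are finite, and hence that both $\tau_i$ are positive. If one $\tau_i$ is infinite, then $w_1=w_2=0$ and both limiting prices vanish. In the remaining case $(\tau_1,\tau_2)$ minimizes the last sum in (5.3). The first order condition then says that the limiting prices are equal, and both lower bounds in (5.3) are equalities. Thus the limiting prices agree in every case.

Apply this to the blocks of highest and lowest price in the partition used for Theorem 2, and then to any $B$ and a block disjoint from it. Along a subsequence, all prices tend uniformly to one value $\mu\in[0,\infty]$.

Summing over the blocks gives $k/N=\sum_j\tau_jf(x_j)|B_j|$. If $\mu=\infty$, this forces $\alpha=0$, and if $\mu=0$, it forces $\alpha\ge1$. So $0<\mu<\infty$. For $0<\mu_1<\mu<\mu_2$, duality shows that eventually

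$$\varphi'(\mu_2f^{2/p})\le\tau_j\le\varphi'(\mu_1f^{2/p})\quad\text{throughout }B_j.$$

Hence $H(\mu_2)\le\alpha\le H(\mu_1)$, and so $\mu=\mu^*$. This proves the first part of (5.2). The second is the equality found in (5.3). ∎

In particular, $\tau$ stays in a compact subset of $(0,1)$ with probability tending to one. A concave function has at most countably many corners. So, except for countably many values of $f(x)$, the local density of centres $K(B)/(k|B|)$ tends in probability to

$$\alpha^{-1}f(x)\,\varphi'\big(\mu^*f(x)^{2/p}\big).$$

This takes the place of $\lambda(x)$.

## 6. CONSISTENCY OF POOLED HYBRID CLUSTERING

**Theorem 4:** Assume (A), let the k-means partition be globally optimal, and suppose that

$$M\to\infty,\qquad M/k\to0,\qquad\frac{MN}{k\log N}\to\infty,\qquad\limsup k/N<1.$$

(i) If $k/N\to0$, then $\sup_\Omega|f_N-f|=O_p(\varepsilon)$, where

$$\varepsilon=M^{-1/p}+\omega\big((M/k)^{1/p}\big)+\Big(\frac kN+\frac{k\log N}{MN}\Big)^{1/(p+2)}\to0.$$

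(ii) If $k/N\to\alpha>0$, there is $c>0$ such that $f_N\ge(1+c)f$ throughout $\Omega$ with probability tending to one.

(iii) With the score $n_x/M_x$, the tree $T_N$ is set-consistent. With the score $f_N$, it is set-consistent if $k/N\to0$.

**Proof:** Passing to subsequences, assume that $k/N\to\alpha\in[0,1)$. The statements below hold uniformly in $x\in\Omega$, with probability tending to one. Put $\ell=(M/k)^{1/p}$, and let $B(x,r)$ be the part of $\Omega$ within distance $r$ of $x$.

When $r$ is a fixed multiple of $\ell$, Theorem 2 or 3 gives $ckr^p\le K(B(x,r))\le Ckr^p$, with constants independent of the multiple. So $r_x/\ell$ is bounded above and below.

Every point of $\Omega$ also has a centre within a distance $\ell_0=o(\ell)$. If $\alpha>0$, this follows from Theorem 3 at any scale $\ell_0=o(\ell)$ with $N\ell_0^p/\log N\to\infty$. If $\alpha=0$, use Theorem 2 with $\ell_0$ a large fixed multiple of $\max\{h,(\log N/N)^{1/p}\}$. In that case $\ell_0/\ell\le C\varepsilon$.

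Write $B=B(x,r_x)$ and $B^\pm=B(x,r_x\pm\ell_0)$. The pool of $x$ contains every observation in $B^-$, and none outside $B^+$. Therefore

$$P_N(B^-)\le\frac{n_x}N\le P_N(B^+),\quad W(B^-)\le\frac{S_x}N\le W(B^+),\quad K(B^-)\le M_x\le K(B^+). \tag{6.1}$$

Also $|B^\pm|/|B|=1+O(\ell_0/\ell)$.

(i) The main term of (4.4) decreases with $K$. So (6.1) gives

$$n_x=Nf(x)|B|(1+O(\varepsilon)),\qquad S_x=Nzf(x)|B|^{1+2/p}M_x^{-2/p}(1+O(\varepsilon)).$$

Substitution in (2.1) proves (i). From (4.3) we also have

$$\frac kN\cdot\frac{n_x}{M_x}=I\,f(x)^{2/(p+2)}+o_p(1). \tag{6.2}$$

(ii) Put $\tau_x=M_x/n_x$. Since $v$ is continuous and nonincreasing, (6.1), Lemma 6 and Theorem 3 give

$$\psi(\tau_x)=\mu^*f(x)^{2/p}+o_p(1),\qquad\frac{f_N(x)}{f(x)}=\Big(\frac{z\tau_x^{-2/p}}{v(\tau_x)}\Big)^{p/2}+o_p(1). \tag{6.3}$$

As $\tau_x$ stays in a compact subset of $(0,1)$, Lemma 5 proves (ii).

(iii) By (i), (6.2) or (6.3), there is a nondecreasing function $g_N$ such that $g_N(\text{score})-f$ tends to zero uniformly over the centres. A threshold on $g_N(\text{score})$ selects the same centres as some threshold on the score itself.

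Let $A$ and $A'$ be disjoint high density clusters, and let $b$ be the lower of their two levels. They lie in different components of $\{f\ge b\}$. A decreasing intersection of compact connected sets is connected, so they also lie in different components of $\{f\ge b-2\eta\}$ for some $\eta>0$. Keep the centres with $g_N(\text{score})\ge b-\eta$.

Every centre whose closed Voronoi cell meets $A$ is within $\ell_0$ of $A$, and is kept. Two centres whose cells share a point of $A$ are within $2\ell_0$ of each other, and are linked. Since $A$ is connected, all its observations lie in one component of the kept graph. The same is true of $A'$.

Every link has length $O(\ell)$. So each link between kept centres is a segment in $\{f\ge b-2\eta\}$, and so is each segment from a point of $A\cup A'$ to a nearest centre. The two components are therefore distinct. ∎

## 7. LIMITS OF THE RESULTS

The results concern globally optimal partitions, which are hard to compute. Theorems 2 to 4 use optimality only to place the $k$ centres in $\Omega$ and to exclude improvement by rearranging the centres of two small regions. Nothing is claimed for partitions that are merely stable under the transfer of one observation, or for Wong's original two-cell formula.

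Some pooling is needed for the uniform law. Take the uniform distribution on a square, for which $z=5/(18\sqrt3)$. In any Voronoi partition of the square the mean angle of the cells is less than $2\pi/3$, so some cell $V$ has at most five sides. The regular polygon minimizes the second moment for a given area and number of sides (Fejes Tóth 1972), so $W(V)\ge0.1618\,|V|^2$. Hence $z|V|^2/W(V)<0.992$, and for every $k$ the relation (4.4) fails by a fixed factor for some single cell.

It remains open whether the square root in (4.3) can be removed for smooth densities, and whether $\varphi$ has any corners.

## References

Alberti, G., Choksi, R., and Otto, F. (2009), "Uniform energy distribution for an isoperimetric problem with long-range interactions", *Journal of the American Mathematical Society*, 22, 569–605.

Bucklew, J.A. (1984), "Two results on the asymptotic performance of quantizers", *IEEE Transactions on Information Theory*, 30, 341–348.

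_____, and Wise, G.L. (1982), "Multidimensional asymptotic quantization theory with rth power distortion measures", *IEEE Transactions on Information Theory*, 28, 239–247.

Chaudhuri, K., Dasgupta, S., Kpotufe, S., and von Luxburg, U. (2014), "Consistent procedures for cluster tree estimation and pruning", *IEEE Transactions on Information Theory*, 60, 7900–7912.

Delattre, S., Fort, J.-C., and Pagès, G. (2004), "Local distortion and μ-mass of the cells of one dimensional asymptotically optimal quantizers", *Communications in Statistics: Theory and Methods*, 33, 1087–1117.

Fejes Tóth, L. (1972), *Lagerungen in der Ebene, auf der Kugel und im Raum*, 2nd ed., Berlin: Springer.

Gersho, A. (1979), "Asymptotically optimal block quantization", *IEEE Transactions on Information Theory*, 25, 373–380.

Graf, S., and Luschgy, H. (2000), *Foundations of Quantization for Probability Distributions*, Berlin: Springer.

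_____ (2002), "Rates of convergence for the empirical quantization error", *Annals of Probability*, 30, 874–897.

_____, and Pagès, G. (2012), "The local quantization behavior of absolutely continuous probabilities", *Annals of Probability*, 40, 1795–1828.

Gruber, P.M. (2001), "Optimal configurations of finite sets in Riemannian 2-manifolds", *Geometriae Dedicata*, 84, 271–320.

_____ (2004), "Optimum quantization and its applications", *Advances in Mathematics*, 186, 456–497.

Hartigan, J.A. (1975), *Clustering Algorithms*, New York: Wiley.

Hochbaum, D., and Steele, J.M. (1982), "Steinhaus's geometric location problem for random samples in the plane", *Advances in Applied Probability*, 14, 56–67.

Petrache, M., and Rota Nodari, S. (2018), "Equidistribution of jellium energy for Coulomb and Riesz interactions", *Constructive Approximation*, 47, 163–210.

Wong, M.A. (1980), "A hybrid clustering algorithm for identifying high density clusters", Working Paper 1101-80, Sloan School of Management, Massachusetts Institute of Technology.

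_____ (1984), "Asymptotic properties of univariate sample k-means clusters", *Journal of Classification*, 1, 255–270.

Yukich, J.E. (1998), *Probability Theory of Classical Euclidean Optimization Problems*, Berlin: Springer.

Zador, P.L. (1982), "Asymptotic quantization error of continuous signals and the quantization dimension", *IEEE Transactions on Information Theory*, 28, 139–149.

Zamir, R., and Feder, M. (1996), "On lattice quantization noise", *IEEE Transactions on Information Theory*, 42, 1152–1159.
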